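# A SHORT PROOF THAT EXTINCT STRATEGIES CAN INVADE LARGE THREE-STRATEGY COMMUNITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the generalized replicator dynamics of Borkar, Jain and Rangarajan for a community of $N$ agents. Their main theorem concerns three strategies and a diagonally subdominant payoff matrix with an isolated interior equilibrium. It states that, for large $N$, every fully specialized state that omits a strategy is unstable. We prove it from one linear identity, which exhibits an agent who gains by adopting the omitted strategy. We also shorten the proof of their companion theorem. For any number of strategies, given an isolated interior equilibrium, that theorem locates the stable specialized states in which every strategy is used.

## I. INTRODUCTION

When every member of a community settles on a single activity, some activity may be left with no practitioner. Whether such a loss persists depends on whether anyone would profit from taking the activity up again.

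Borkar, Jain and Rangarajan [1] studied this question in the following model. Each of $N$ agents holds a probability vector $\mathbf p^\alpha$ on $s$ pure strategies. Strategy $i$ earns $a_{ij}$ against strategy $j$, and every agent plays against all the others. With $A=(a_{ij})$, the profiles evolve by

$$
\dot p_i^\alpha=p_i^\alpha\left[(A\mathbf v^\alpha)_i-\mathbf p^\alpha\cdot A\mathbf v^\alpha\right],
\qquad \mathbf v^\alpha=\sum_{\beta\ne\alpha}\mathbf p^\beta . \tag{1.1}
$$

An agent thus shifts weight towards strategies that outperform her present mixture. Equation (1.1) is a multipopulation replicator equation [2]. In [1] it is called the generalized replicator dynamics (GRD), to distinguish it from the pure replicator dynamics (PRD), $\dot x_i=x_i[(A\mathbf x)_i-\mathbf x\cdot A\mathbf x]$.

The main result of [1] is its Theorem 3.3. Suppose that $s=3$, that PRD has an isolated interior equilibrium $\mathbf x$, and that each diagonal entry of $A$ is strictly the smallest in its column. Then, for large $N$, every fully specialized state that omits a strategy is unstable. The result is restated without proof in [3], and the model is developed further in [4]. The corresponding invasion question for three-species PRD belongs to the classical theory of catalytic networks (see [5,6]), which we shall not need.

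The proof in [1] treats states with one and with two surviving strategies separately. In the second case it turns two eigenvalue inequalities into bounds on an occupation number, checks the signs of the denominators, and eliminates that number. It then identifies the coefficient of $N-1$ as a cofactor of a bordered matrix. The positivity of this cofactor is a further step, which is asserted there without derivation.

We replace these steps with one observation. *An agent whose strategy is the most over-represented relative to $\mathbf x$ gains by switching to the missing strategy.* Under the hypotheses above, her gain can be read off by linearity. The model, the hypotheses, the stability criterion and both theorems are due to [1], and our contribution is the argument. The comparison is with the proofs printed in [1], since the full text of [4] was not available to us.

Section II fixes notation. Section III gives the stability criterion and the two theorems, which keep their numbers from [1]. Section IV discusses the scope of the argument. The theorems are proved in the appendices. Appendix B contains the main proof and does not use Appendix A.

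## II. NOTATION; THE INTERIOR EQUILIBRIUM

### A. Preliminaries

Let $\mathbf e_1,\dots,\mathbf e_s$ be the unit vectors of $\mathbf R^s$. An agent with $\mathbf p^\alpha=\mathbf e_j$ stays there under (1.1), whatever the others do. A state in which all agents are specialized in this way is therefore an equilibrium, called a *corner equilibrium point* (CEP). We describe it by $\mathbf n=(n_1,\dots,n_s)$, where $n_j$ counts the agents playing $j$.

The corner is *fully diversified* (an FDCEP) if every $n_j$ is positive, and a *non-FDCEP* otherwise. "Stable" means Lyapunov stable, and "unstable" means not stable.

### B. The interior equilibrium of PRD

Let $\mathbf 1$ be the column of $s$ ones, and put

$$
B=\begin{pmatrix}0&\mathbf 1^T\\-\mathbf 1&A\end{pmatrix},
$$

with rows and columns numbered $0,\dots,s$. Write $u_i$ for the cofactor of $B_{0i}$. In [1] the existence of an isolated interior equilibrium is expressed by the condition

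**A1:** $u_1,\dots,u_s$ are all positive or all negative.

Under **A1**, $\det B=u_1+\dots+u_s\ne0$. Let $\mathbf E_0=(1,0,\dots,0)^T$ and write $B^{-1}\mathbf E_0=(x_0,\mathbf x)^T$. Cramer's rule gives $x_i=u_i/\det B$, and hence

$$
x_i>0\quad(1\le i\le s),\qquad \sum_{i=1}^s x_i=1,\qquad A\mathbf x=x_0\mathbf 1. \tag{2.1}
$$

This $\mathbf x$ is the interior equilibrium. The main proof uses **A1** only through (2.1).

## III. CORNER EQUILIBRIA AND DIVERSITY

### A. A stability criterion for corners

The payoff advantage of strategy $i$ over strategy $j$ is the linear function

$$
g_{ij}(\mathbf y)=(A\mathbf y)_i-(A\mathbf y)_j .
$$

With $h_{ij}=a_{ij}-a_{jj}$, it satisfies

$$
g_{ij}(\mathbf e_j)=h_{ij},\qquad g_{ij}(\mathbf e_i)=-h_{ji},\qquad g_{ij}(\mathbf x)=0, \tag{3.1}
$$

where the last equality holds under **A1**, by (2.1). At a corner $\mathbf n$, an agent playing $j$ faces the opponents $\mathbf n-\mathbf e_j$. Her gain from switching to $i$ is therefore

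$$
\lambda_{ij}=g_{ij}(\mathbf n-\mathbf e_j)=g_{ij}(\mathbf n)-h_{ij}. \tag{3.2}
$$

**Lemma 3.1.** If $n_j\ge1$ and $\lambda_{ij}>0$ for some $i\ne j$, then the corner $\mathbf n$ is unstable.

**Proof:** Move one agent from $\mathbf e_j$ to $(1-\varepsilon)\mathbf e_j+\varepsilon\mathbf e_i$. The other agents stay fixed and her zero components stay zero. Thus (1.1) reduces to $\dot\varepsilon=\lambda_{ij}\varepsilon(1-\varepsilon)$, and $\varepsilon\to1$ from every initial value in $(0,1)$. $\Box$

In the other direction, a corner is asymptotically stable if $\lambda_{ij}<0$ whenever $n_j\ge1$ and $i\ne j$. Indeed, take as coordinates the $p_i^\alpha$ that vanish at the corner. The linearization of (1.1) is then diagonal, with these $\lambda_{ij}$ as its entries. We use this remark only for the examples in Section IV.

### B. Location of stable fully diversified corners

**Theorem 3.2.** Let $s$ be arbitrary and assume **A1**. There is a constant $C$, depending only on $A$, such that every stable FDCEP satisfies

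$$
|n_i-Nx_i|\le C\qquad(1\le i\le s).
$$

In particular:

(i) two asymptotically stable FDCEPs with the same $N$ differ by at most $2C$ in each component;

(ii) $n_i/N\to x_i$ along any sequence of asymptotically stable FDCEPs with $N\to\infty$.

See Appendix A for the proof.

### C. Instability of corners that omit a strategy

The second hypothesis of [1] is *diagonal subdominance*:

**A2:** $h_{ij}>0$ for all $i\ne j$.

**Two strategies.** At $(N,0)$ we have $\lambda_{21}=(N-1)h_{21}$, and at $(0,N)$ we have $\lambda_{12}=(N-1)h_{12}$. Under **A2**, both corners are unstable for $N\ge2$.

**Three strategies.** This case is the main theorem.

**Theorem 3.3.** Let $s=3$, assume **A1** and **A2**, and put

$$
N_0=\max\left\{1,\ \max_{i\ne k}\frac{(1-x_k)\,h_{ki}}{x_k\,h_{ik}}\right\}, \tag{3.3}
$$

a number depending only on $A$. If $N>N_0$, then every non-FDCEP is unstable. Moreover, for each strategy missing at such a corner, some agent strictly gains by switching to it.

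See Appendix B for the proof.

## IV. DISCUSSION AND CONCLUSIONS

We close with three remarks. No priority is claimed for the examples.

(i) The main proof has a simple geometric meaning. Corners without strategy 3 lie in a quadrant, which the ray through $(x_1,x_2,0)$ cuts into two sectors. The linear function $g_{31}$ is positive on both edges of the first sector, since it equals $h_{31}$ at $\mathbf e_1$ and $x_3h_{13}$ at $(x_1,x_2,0)$. It is therefore of order $N$ throughout that sector, and eventually exceeds the constant subtracted in (3.2). The function $g_{32}$ does the same in the other sector.

(ii) The proof in [1] also yields an explicit threshold, and we do not claim to lower it. Our estimate (B3) of the gain can, however, be exact. For $\tfrac12<a\le1$ take

$$
A=\begin{pmatrix}0&1&a\\1&0&a\\a&a&0\end{pmatrix}.
$$

Here $(u_1,u_2,u_3)=(a,a,2a-1)$, both hypotheses hold, and $N_0=2a/(2a-1)$. For even $N$, the corner $(N/2,N/2,0)$ has

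$$
\lambda_{12}=\lambda_{21}=-1,\qquad \lambda_{31}=\lambda_{32}=a\left(\frac N{N_0}-1\right).
$$

It is asymptotically stable for $N<N_0$ and unstable for $N>N_0$.

(iii) Conditions **A1** and **A2** do not suffice for four strategies. The matrix

$$
A=\begin{pmatrix}0&3&1&1\\3&0&1&1\\1&1&0&3\\1&1&3&0\end{pmatrix}
$$

satisfies both, with $u_1=\dots=u_4=9$. At $(N/2,N/2,0,0)$, switching to the other occupied strategy changes an agent's payoff by $-3$. Switching to a missing strategy changes it by $-N/2-1$. This non-FDCEP is thus asymptotically stable for every even $N$, in agreement with the expectation in [3] that larger $s$ calls for further inequalities on $A$.

## APPENDIX A

**Proof of Theorem 3.2:** As in [1], we begin with the near-equality of payoffs. At a stable FDCEP, Lemma 3.1 gives $g_{ij}(\mathbf n)\le h_{ij}$ for all $i\ne j$. Since $g_{ji}=-g_{ij}$, it follows that $|g_{ij}(\mathbf n)|\le h$, where $h=\max_{k,l}|h_{kl}|$. By the definition of $B$,

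$$
B\begin{pmatrix}(A\mathbf n)_1\\ \mathbf n\end{pmatrix}
=N\mathbf E_0+\bigl(0,g_{11}(\mathbf n),\dots,g_{s1}(\mathbf n)\bigr)^T .
$$

Multiplying by $B^{-1}$ gives $|n_i-Nx_i|\le h\|B^{-1}\|_\infty$, where the norm is the largest absolute row sum. Statements (i) and (ii) follow at once. $\Box$

## APPENDIX B

**Proof of Theorem 3.3:** Fix a non-FDCEP and any strategy missing from it. Call that strategy 3, and label the other two so that $n_1/x_1\ge n_2/x_2$. Then $n_1\ge1$, because $n_1+n_2=N>0$.

Put $c=n_2/x_2\ge0$ and $r=n_1-cx_1\ge0$, so that

$$
\mathbf n=c\,\mathbf x+r\,\mathbf e_1-c\,x_3\,\mathbf e_3,
\qquad N=r+c(1-x_3). \tag{B1}
$$

Apply $g_{31}$ to $\mathbf n$. By (3.1) and (3.2),

$$
\lambda_{31}=r\,h_{31}+c\,x_3h_{13}-h_{31}. \tag{B2}
$$

By **A2** and (3.3), we have $h_{31}>0$, $N_0\ge1$ and $x_3h_{13}\ge(1-x_3)h_{31}/N_0$. Hence

$$
\lambda_{31}\ \ge\ h_{31}\left(\frac{r+c(1-x_3)}{N_0}-1\right)
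=h_{31}\left(\frac N{N_0}-1\right)>0. \tag{B3}
$$

An agent playing 1 therefore gains by switching to 3, and the corner is unstable by Lemma 3.1. $\Box$

## REFERENCES

[1] V. S. Borkar, S. Jain and G. Rangarajan, "Dynamics of individual specialization and global diversification in communities," *Complexity* **3**(3), 50–56 (1998); arXiv:adap-org/9804004.

[2] J. W. Weibull, *Evolutionary Game Theory* (MIT Press, 1995).

[3] V. S. Borkar, S. Jain and G. Rangarajan, "Collective behaviour and diversity in economic communities: some insights from an evolutionary game," arXiv:adap-org/9804003 (1998).

[4] V. S. Borkar, S. Jain and G. Rangarajan, "Generalized replicator dynamics as a model of specialization and diversity in societies," *Advances in Complex Systems* **1**(4), 325–359; doi:10.1142/S0219525998000211.

[5] J. Hofbauer and K. Sigmund, *The Theory of Evolution and Dynamical Systems* (Cambridge University Press, 1988).

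[6] P. F. Stadler and P. Schuster, "Dynamics of small autocatalytic reaction networks I. Bifurcations, permanence and exclusion," *Bulletin of Mathematical Biology* **52**, 485–508 (1990).
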